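# Iterated logarithms in the cost of Bayesian learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent repeats a decision problem for $n$ stages against i.i.d. outcomes with an unknown law on a finite set. We study the smallest worst-case total cost of learning attainable by a belief, which may depend on the problem and on $n$. When the value function is smooth and meets a nondegeneracy condition, generic among smooth strongly convex functions, we compute this cost up to $o(1)$. The constant term involves a measured relative entropy between quadratic forms. For $k+1$ outcomes, we construct a smooth problem whose cost is $\frac12(k\ln n-\ln\ln n-\ln\ln\ln n-\cdots)+c+o(1)$, with $k$ subtracted terms.

*AMS Classification:* 62C10; 62C20; 62B10; 91A26

*Keywords:* Bayesian learning; Repeated decision problem; Minimax regret; Least favorable prior; Entropy

## 1. Introduction

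A decision maker faces i.i.d. outcomes with an unknown law, and at each stage takes an action that is optimal for his belief $Q$. His cost of learning is the payoff he loses relative to an agent who knows the law. Gossner and Tomala (2008) bound the total cost by a multiple of the relative entropy between the truth and $Q$, provided the value function has a bounded second derivative. For a coin with a uniform prior and quadratic payoffs, their bound over $n$ stages is $\frac12\ln(n+1)$.

The best worst-case value of the relative entropy is known up to $o(1)$. With $k+1$ outcomes it is $\frac k2\ln n$ plus a constant, and Jeffreys' prior is asymptotically least favorable (Clarke and Barron, 1994; Xie and Barron, 1997). Less is known about the cost itself. Its leading term follows from standard estimation theory (see Vovk, 2001, for quadratic payoffs). For the different criterion of regret against individual sequences, a correction of order $-\ln\ln n$ is known for quadratic payoffs (Takimoto and Warmuth, 2000; Abernethy et al., 2009), and Frongillo et al. (2026) approach the optimal regret of any proper loss within a factor of order $k\ln n$.

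This paper studies $L_n$, the smallest worst-case total cost over all beliefs, when the value function is smooth. Under a nondegeneracy condition we obtain $L_n$ up to $o(1)$ (Theorem 10). We know of no earlier expansion to this precision for a general class of payoffs.

Learning a law $p$ costs about $\frac12\kappa(p)\ln n$, where $\kappa$ is the trace of the Hessian of the value function in the Fisher metric. A least favorable prior therefore concentrates within about $(\ln n)^{-1/2}$ of the maximizers of $\kappa$. If the maximizer is unique and nondegenerate, with value $\kappa^*$, we find
$$2L_n=\kappa^*(\ln n-\ln\ln n-1)+d^*(M\|K)+o(1).$$
Here $M$ and $K$ describe the curvatures of the value function and of $\kappa$, and $d^*$ is the measured relative entropy of quantum information theory. In this case every bound proportional to the relative entropy exceeds $L_n$ by an unbounded amount, whichever belief is used.

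When the maximizers form a manifold, the first $\ln n$ stages are spent learning along it. This is a new learning problem, with horizon $\ln n$ and hardest laws of its own. Each repetition of this reduction adds an iterated logarithm to the expansion.

Section 3 contains two local bounds, which we combine in Section 4. In Section 5 we show that a unique nondegenerate maximizer is generic among smooth strongly convex value functions, and that for these problems no single belief stays within a constant of $L_n$ at all horizons. We also construct a problem in which the reduction occurs $k$ times (Theorem 17), and treat discounted payoffs.

## 2. Preliminaries

The set $X$ of outcomes has $k+1\ge2$ elements. Let $\Delta\subset\mathbb R^X$ be the simplex of laws on $X$, with vertices $\mathbf 1_x$, and let $|\cdot|$ be the Euclidean norm. Under $P_p$, with expectation $\mathbf E_p$, the outcomes are i.i.d. with law $p$. The empirical law $\bar p_t$ of the first $t$ outcomes has covariance $V(p)/t$, where $V(p)=\operatorname{diag}(p)-pp^\top$. Uniformly in $p$, $\mathbf E_p|\bar p_t-p|^3=O(t^{-3/2})$.

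A decision problem consists of a compact action set $A$ and a continuous payoff $\pi:A\times X\to\mathbb R$. Its value function $v(p)=\max_a\sum_xp(x)\pi(a,x)$ is convex. The *loss* of an action $a$ is $v(p)-\sum_xp(x)\pi(a,x)$. A belief is a probability $Q$ on $X^\infty$, and a $Q$-optimal strategy best responds at every history to the forecast of $Q$ for the next outcome. As in Gossner and Tomala (2008), $C_n(P_p,Q)$ is the largest expected average loss of a $Q$-optimal strategy over $n$ stages.

**Definition 1.** The *minimax cost of learning* is
$$L_n=\inf_Q\ \sup_{p\in\Delta}\ nC_n(P_p,Q).$$

Throughout, $v$ is assumed *smooth*: it is the restriction to $\Delta$ of a $C^\infty$ function. Every smooth convex $v$ is a value function, with $A=\Delta$ and $\pi(q,x)=v(q)+v'(q)(\mathbf 1_x-q)$. We write $M[z,z']$ for a symmetric bilinear form and $M[z]$ for $M[z,z]$. Set $B(p,q)=v(p)-v(q)-v'(q)(p-q)$. For some constant $C_0$,
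$$\big|\,2B(p,q)-v''(p)[q-p]\,\big|\le C_0|q-p|^3.\tag{1}$$

**Lemma 2.**

(1) *If each $q_t\in\Delta$ is a function of the first $t$ outcomes, then $L_n\le\sup_p\sum_{t=0}^{n-1}\mathbf E_pB(p,q_t)$.*

(2) *Let $p$ be drawn from a prior, and let $\hat p_t$ be its posterior mean after $t$ outcomes. Every strategy has expected loss at least $\mathbf EB(p,\hat p_t)$ at stage $t+1$. Moreover $\mathbf E|\hat p_t-p|^3=O(t^{-3/2})$, uniformly in the prior.*

**Proof.** (1) The expected payoff of an action that is optimal at an interior $q$ is the tangent to $v$ at $q$, so its loss is $B(p,q)$. Define $Q$ by mixing each $q_t$ with the uniform law, and let the weight of the uniform law go to zero.

(2) The expected loss is at least $\mathbf E[v(p)-v(\hat p_t)]=\mathbf EB(p,\hat p_t)$. Jensen's inequality gives $\mathbf E|\hat p_t-\bar p_t|^3\le\mathbf E|p-\bar p_t|^3$, hence the moment bound. □

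A *face* is the set of laws with a given support. Thus the interior of $\Delta$ is a face. Each face carries the Fisher metric $\sum_xz(x)z'(x)/p(x)$, the sum being over the support. Orthogonality and traces on a face refer to this metric, whose inverse is $V(p)$. Hence
$$\kappa(p):=\sum_xp(x)\,v''(p)[\mathbf 1_x-p]$$
is the trace of $v''(p)$ on the face of $p$. It is smooth on $\Delta$ and vanishes at the vertices. Let $\kappa^*=\max_\Delta\kappa$.

**Definition 3.** Let $M$ be a positive semidefinite form and $K$ a positive definite form on a Euclidean space. Their *measured relative entropy* is
$$d^*(M\|K)=\max\sum_iM_{ii}\ln\frac{M_{ii}}{K_{ii}},$$
where the entries are computed in an orthonormal basis, the maximum is over all such bases, and $0\ln0=0$.

This quantity goes back to Donald (1986). The matrix variational problem in the next proof appears in Berta et al. (2017). For $a,b>0$, put
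$$J(a,b)=\int_0^\infty\frac{ab}{(t+a)(t+b)}\,dt.$$
This function is homogeneous of degree one. It satisfies $J(a,a)=a$, $J(a,b)\le\sqrt{ab}$, and $J(a,b)=o(\sqrt{ab})$ as $a/b\to\infty$.

**Lemma 4.**

(1) *The supremum of $-\sum_i(M_{ii}\ln a_i+K_{ii}/a_i)$ over orthonormal bases and numbers $a_i>0$ is $d^*(M\|K)-\operatorname{tr}M$.*

(2) *For each $\varepsilon>0$, there are an orthonormal basis and numbers $a_i>0$ such that the matrix $(K_{ih}-M_{ih}J(a_i,a_h))$ is positive definite and $-\sum_iM_{ii}\ln a_i\le d^*(M\|K)+\varepsilon$.*

**Proof.** (1) Optimize each $a_i$ separately.

(2) Fix $\eta>0$ and let $M'=M+\eta I$. On positive definite matrices, $\operatorname{tr}(M'\ln\Sigma)-\operatorname{tr}(K\Sigma)$ tends to $-\infty$ when an eigenvalue of $\Sigma$ tends to $0$ or $\infty$. It therefore has a maximizer $\Sigma$. Take an eigenbasis of $\Sigma$, with eigenvalues $1/a_i$.

The derivative of $\ln$ at $\Sigma$ is $Y\mapsto\int_0^\infty(\Sigma+sI)^{-1}Y(\Sigma+sI)^{-1}ds$, which multiplies $Y_{ih}$ by $J(a_i,a_h)$. The first order condition is thus $K_{ih}=M'_{ih}J(a_i,a_h)$. So the matrix in the statement equals $\eta\operatorname{diag}(a_i)$, and
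$$-\sum_iM_{ii}\ln a_i=\sum_iM_{ii}\ln\frac{M_{ii}+\eta}{K_{ii}}\le d^*(M\|K)+\eta\operatorname{tr}I.$$
Take $\eta$ small. □

## 3. Local bounds on the cost of learning

**Definition 5.** A *chart* at $p_0\in\Delta$ is a list of $m\ge0$ smooth functions $\phi_1,\dots,\phi_m$ defined near $p_0$, such that $\phi_i=0$ and $\nabla\phi_i^\top V\nabla\phi_h=\mathbf 1_{i=h}$ at $p_0$.

Apply the Gram–Schmidt procedure to the gradients, for the form $V(p)$. Near $p_0$ this gives smooth coefficients $g_{ih}$, with $g_{ih}(p_0)=\mathbf 1_{i=h}$, such that the vectors $e_i=\sum_{h\le i}g_{ih}\nabla\phi_h$ satisfy $e_i^\top Ve_h=\mathbf 1_{i=h}$. Set
$$u_i=Ve_i,\qquad\psi_i=\sum_{h\le i}g_{ih}\phi_h,\qquad M_{ih}=v''[u_i,u_h].$$
The vectors $u_i(p)$ are tangent to the face of $p$ and orthonormal. We have $\nabla\phi_h\cdot u_i=0$ for $h<i$, and $\nabla\phi_h\cdot u_i=\mathbf 1_{i=h}$ at $p_0$.

In this section, the positive numbers $\lambda_1,\dots,\lambda_m$ and the integer $T$ depend on $n$. They are all $O(\ln n)$, and
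$$T\to\infty,\qquad T=o(\lambda_i),\qquad\lambda_i=O(\lambda_h)\ \text{ for }h<i.$$
Let $\beta_i=\lambda_i/(t+\lambda_i)$. Comparison with integrals gives, for sums over $T\le t<n$,
$$\sum_t\frac1t=\ln\frac nT+o(1),\qquad\sum_t\frac1{t+\lambda_i}=\ln\frac n{\lambda_i}+o(1),\qquad\sum_t\beta_i\beta_h=J(\lambda_i,\lambda_h)+o(\sqrt{\lambda_i\lambda_h}).\tag{2}$$

For the lower bound, suppose that $m\ge1$ is the dimension of the face of $p_0$. Then $y=\phi(p)$ is a coordinate system on that face, and $\sum_iM_{ii}=\kappa$ there. Fix a small $\rho>0$. Let $\mu_n$ be the prior on the face whose density $f$ in these coordinates is proportional to
$$\prod_i(\rho^2-y_i^2)^2\,e^{-\lambda_iy_i^2/2}\qquad\text{on }[-\rho,\rho]^m.$$
Under $\mu_n$, the variables $\sqrt{\lambda_i}\,y_i$ are independent and converge, with all their moments, to standard normal variables. The next proof uses the integration by parts behind the van Trees inequality (see Gill and Levit, 1995), along the fields $u_i$.

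**Proposition 6.** *With expectations taken under $\mu_n$,*
$$2L_n\ge\sum_i\mathbf E[M_{ii}(p)]\ln\frac n{\lambda_i}-o(1).$$

**Proof.** Write $\bar M_i=\mathbf EM_{ii}(p)$, and let $\partial_i$ denote differentiation along $u_i$. The logarithmic derivative along $u_i$ of the joint density of $y$ and the first $t$ outcomes is
$$\zeta_i=\sigma_i+t\,e_i\cdot(\bar p_t-p),\qquad\sigma_i=\partial_i\ln f=-\sum_{h\ge i}(\nabla\phi_h\cdot u_i)\Big(\lambda_hy_h+\frac{4y_h}{\rho^2-y_h^2}\Big).$$
The last fraction has bounded second moment. Also $p\to p_0$ in probability, and $\lambda_h=O(\lambda_i)$ for $h\ge i$. Hence $(\sigma_i+\lambda_iy_i)/\sqrt{\lambda_i}\to0$ in $L^2$. Given $p$, the variables $t\,e_i\cdot(\bar p_t-p)$ are centered and uncorrelated, with variance $t$. Therefore, uniformly in $t$,
$$\mathbf E[M_{ih}\zeta_i\zeta_h]=(t+\lambda_i)\bar M_i\mathbf 1_{i=h}+o(\sqrt{\lambda_i\lambda_h}).$$

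Let $\Psi_i=v''(p)[\hat p_t-p,u_i]$. For a fixed history, $\partial_i\Psi_i=-M_{ii}+O(|\hat p_t-p|)$. Since $f$ vanishes on the boundary of the cube, integration by parts in $y$ and Lemma 2 give
$$\mathbf E[\Psi_i\zeta_i]=-\mathbf E[\partial_i\Psi_i+\Psi_i\operatorname{div}u_i]=\bar M_i+O(t^{-1/2}).$$

As $v''$ is positive semidefinite, $v''[z]\ge2v''[z,G]-v''[G]$. Apply this to $z=\hat p_t-p$ and $G=\sum_i\zeta_iu_i/(t+\lambda_i)$. By (1),
$$2\,\mathbf EB(p,\hat p_t)\ge\sum_i\frac{\bar M_i}{t+\lambda_i}-O(t^{-3/2})-o(1)\sum_i\frac{\lambda_i}{(t+\lambda_i)^2}.\tag{3}$$
The error terms have sum $o(1)$ over $t\ge T$. Conclude with (2) and Lemma 2. □

For the upper bound, $m$ is arbitrary. Let $U$ be the intersection of $\Delta$ with a small open ball centered at $p_0$. We shrink a law $q\in U$ towards the set $\{\phi=0\}$ by the map
$$R_t(q)=q-\sum_i\beta_i\psi_i(q)u_i(q).$$
The $x$-coordinate of $u_i(q)$ is $O(q(x))$, so $R_t(q)\in\Delta$ if $U$ is small enough. Let $\bar B_p(z)=v''(p)[z]+C_0|z|^3$. This function is convex in $z$ and dominates $2B(p,p+z)$. Finally, put $N_n(p)=\sum_i\lambda_i\phi_i(p)^2$ and
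$$\begin{aligned}F_n(p)={}&\kappa(p)\ln\frac nT-\sum_iM_{ii}(p)\Big(1+\ln\frac{\lambda_i}T\Big)\\&+\sum_{i,h}M_{ih}(p_0)J(\lambda_i,\lambda_h)\phi_i(p)\phi_h(p)+C|p-p_0|N_n(p).\end{aligned}$$

**Proposition 7.** *There is a constant $C$, depending only on $v$, the chart and a bound on the ratios $\lambda_i/\lambda_h$ for $h<i$, with the following property. If $\chi:\Delta\to[0,1]$ is Lipschitz with compact support in $U$, then uniformly in $p\in U$,*
$$\sum_{T\le t<n}\mathbf E_p\big[\chi(\bar p_t)\,\bar B_p(R_t(\bar p_t)-p)\big]\le\chi(p)F_n(p)+o(1)(1+N_n(p)).$$
*Uniformly in $p\notin U$, the left-hand side is $o(1)$.*

**Proof.** Let $z=\bar p_t-p$. If $p\notin U$, then $|z|$ is bounded away from zero whenever $\chi(\bar p_t)>0$. The integrand is then $O(|z|^3)$, which proves the last assertion.

Let $p\in U$ and $\eta_t=\sum_i\beta_i|\phi_i(p)|$. Then $\eta_t=O(|p-p_0|)$ and $\sum_t\eta_t^2\le mN_n(p)$. Note that $\beta_i=O(\beta_h)$ for $h<i$. Expanding $\phi_h$ and $g_{ih}u_i$ around $p$ therefore gives, for $\bar p_t\in U$,
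$$R_t(\bar p_t)-p=z_t-b_t+O\big(|z|^2+|z|\eta_t\big),$$
where $z_t=z-\sum_i\beta_i(e_i\cdot z)u_i$ and $b_t=\sum_i\beta_i\psi_iu_i=O(\eta_t)$, all functions being evaluated at $p$. Since $\chi(\bar p_t)=\chi(p)+O(|z|)$, the integrand is at most
$$\chi(p)\big(v''(p)[z_t-b_t]+C_1\eta_t^3\big)+C_2\big(|z|^3+|z|\eta_t^2\big),$$
where only $C_2$ depends on $\chi$. This bound is nonnegative, so it also holds when $\bar p_t\notin U$.

After taking expectations and summing, the $C_2$ term is $O(T^{-1/2})(1+N_n)$, and $\sum_t\eta_t^3=O(|p-p_0|N_n)$. Next, $\mathbf E_pz=0$ and $\mathbf E_p[(e_i\cdot z)z]=u_i/t$, so
$$\mathbf E_pv''(p)[z_t-b_t]=\frac{\kappa(p)}t-\sum_iM_{ii}(p)\frac{2\beta_i-\beta_i^2}t+\sum_{i,h}M_{ih}(p)\beta_i\beta_h\psi_i\psi_h.$$
We sum this using (2) and the identity
$$\frac{2\beta_i-\beta_i^2}t=\frac1t-\frac1{t+\lambda_i}+\frac{\beta_i^2}{\lambda_i}.$$
Finally, $\lambda_i(\psi_i-\phi_i)^2=O(|p-p_0|^2N_n)$. Replacing $\psi$ by $\phi$ and $M_{ih}(p)$ by $M_{ih}(p_0)$ in the double sum thus changes the total by $O(|p-p_0|N_n)$. □

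## 4. Application to the minimax cost

We first give bounds that require no nondegeneracy.

**Proposition 8.** *For every smooth $v$,*
$$\kappa^*(\ln n-\ln\ln n)-O(1)\le2L_n\le\kappa^*\ln n+O(1).$$
*If $Q$ comes from a fixed Dirichlet prior, such as the uniform or Jeffreys prior, then $2nC_n(P_p,Q)=\kappa(p)\ln n+O(1)$ uniformly in $p$.*

**Proof.** The Dirichlet forecast is interior and equals $\bar p_t+O(1/t)$. By (1), its expected loss is $\kappa(p)/(2t)+O(t^{-3/2})$. This proves the last assertion and the upper bound.

For the lower bound we may assume $\kappa^*>0$, so that a maximizer $p_0$ of $\kappa$ is not a vertex. Apply Proposition 6 at $p_0$ with $\lambda_i=\ln n$. Then $\sum_i\mathbf EM_{ii}=\mathbf E\kappa=\kappa^*-O(1/\ln n)$. □

Now consider a face $S_0$ and smooth embedded submanifolds $S_0\supset S_1\supset\dots\supset S_r=\{p^*\}$ of strictly decreasing dimensions, with $r\ge1$. They have no boundary and need not be closed. Let $\kappa_0=\kappa$. For $j\ge1$ and $p\in S_j$, let $\kappa_j(p)$ be the trace of $v''(p)$ on the tangent space of $S_j$. Write $\kappa_j^*=\kappa_j(p^*)$. Set $Z_0=\Delta$ and, successively, let $Z_j$ be the set of maximizers of $\kappa_{j-1}$ on $Z_{j-1}$.

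**Definition 9.** The problem is *nondegenerate of depth $r$* if such submanifolds exist and, for some $c>0$ and all $1\le j\le r$:

(a) $Z_j\subset S_j$, and $Z_j$ contains a neighborhood of $p^*$ in $S_j$;

(b) $\kappa_{j-1}(p)\le\kappa_{j-1}^*-c\operatorname{dist}(p,S_j)^2$ on a neighborhood of $Z_j$ in $S_{j-1}$;

(c) $\kappa'(p)(\mathbf 1_x-p)<0$ whenever $p\in Z_1$ and $p^*(x)=0$.

Condition (c) is void when $p^*$ is interior. Depth one means that $\kappa$ has a unique maximizer, that its Hessian there is negative definite along the face, and that (c) holds.

Let $H_j$ be the orthogonal complement of the tangent space of $S_j$ in that of $S_{j-1}$, at $p^*$. Define two forms on $H_j$:
$$M^j=v''(p^*),\qquad K^j=-\tfrac12\kappa_{j-1}''(p^*).$$
By (b), $p^*$ is a local maximum of $\kappa_{j-1}$ on $S_{j-1}$, so $K^j$ does not depend on coordinates, and $K^j$ is positive definite. Note that $\operatorname{tr}M^j=\kappa_{j-1}^*-\kappa_j^*$, with $\kappa_0^*=\kappa^*$ and $\kappa_r^*=0$. Let $\ell_1=\ln n$ and $\ell_{j+1}=\ln\ell_j$.

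**Theorem 10.** *If $v$ is smooth and the problem is nondegenerate of depth $r$, then*
$$2L_n=\kappa^*(\ln n-1)-\sum_{j=1}^r\ell_{j+1}\operatorname{tr}M^j+\sum_{j=1}^rd^*(M^j\|K^j)+o(1).$$

**Proof.** Denote the right-hand side, without the $o(1)$, by $\Lambda_n$. Let $\theta(p)$ be the mass that $p$ puts outside the support of $p^*$, and let $p^\circ$ be $p$ conditioned on that support. Put
$$T=\lceil\sqrt{\ell_r}\,\rceil,\qquad W_n(p)=\ell_1\theta(p)+\sum_{j=1}^r\ell_j\operatorname{dist}(p,S_j)^2.$$
We call a term *negligible* if it is $o(1)(1+W_n(p))$ uniformly in $p$.

*Adapted charts.* Fix $p_0\in\Delta$, and let $s$ be the largest index with $p_0\in Z_s$. Thus $s=r$ exactly when $p_0=p^*$. If $s=0$, take the empty chart. Otherwise take a chart made of consecutive blocks $\phi^1,\dots,\phi^s$ such that, near $p_0$,
$$\phi(p)=\phi(p^\circ),\qquad S_j=\{p\in S_0:\phi^1(p)=\dots=\phi^j(p)=0\}\quad(j\le s).$$
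To obtain one, extend local equations of $S_j$ in $S_{j-1}$ to $S_0$, compose with $p\mapsto p^\circ$, and normalize by a constant triangular matrix. At $p_0=p^*$, the vectors $u_i(p^*)$ of block $j$ form an orthonormal basis of $H_j$. Any such basis can be obtained by rotating the block.

Let $\tau_j$ be $\kappa$ minus the sum of the $M_{ii}$ over the first $j$ blocks. It is smooth near $p_0$ and equals $\kappa_j$ on $S_j$. For $i$ in block $j$, take $\lambda_i=a_i\ell_j$ with a constant $a_i>0$. Summation by parts gives
$$\kappa\ln\frac nT-\sum_iM_{ii}\ln\frac{\lambda_i}T=\sum_{j=1}^s(\ell_j-\ell_{j+1})\tau_{j-1}+(\ell_{s+1}-\ln T)\tau_s-\sum_iM_{ii}\ln a_i.\tag{4}$$

Let $1\le j\le s$ and let $p$ be near $p_0$. Up to constant factors, $\operatorname{dist}(p,S_j)$ equals $\theta+|\phi^1|+\dots+|\phi^j|$. In particular $N_n=O(W_n)$. Complete $\phi$ to coordinates on $S_0$, and let $p^j\in S_{j-1}$ be obtained from $p^\circ$ by setting the blocks before $j$ to zero. For $j\ge2$,
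$$|p-p^j|=O(\operatorname{dist}(p,S_{j-1}))=O(\ell_{j-1}^{-1/2})(1+W_n).$$
Since $\ell_j=o(\sqrt{\ell_{j-1}})$, this gives the first statement below. The second follows from (c), for some $c_1>0$:
$$\ell_j\big(\tau_{j-1}(p)-\kappa_{j-1}(p^j)\big)\text{ is negligible for }j\ge2,\qquad\tau_0(p)\le\kappa_0(p^1)-c_1\theta(p).\tag{5}$$
By (b), after decreasing $c_1$,
$$\kappa_{j-1}(p^j)\le\kappa_{j-1}^*-c_1|\phi^j|^2.\tag{6}$$
By (a) and (b), $\kappa_{j-1}-\kappa_{j-1}^*$ and its derivative along $S_{j-1}$ vanish on $S_j$ near $p^*$. So when $p_0=p^*$,
$$\kappa_{j-1}(p^j)=\kappa_{j-1}^*-K^j[\phi^j]+O\big(|p-p^*|\,|\phi^j|^2\big).\tag{7}$$

*Lower bound.* Apply Proposition 6 at $p^*$. On $S_0$ we have $p^1=p$ and $\tau_r=0$, so (4) equals $\sum_iM_{ii}\ln(n/\lambda_i)$. Under $\mu_n$, $\mathbf EW_n$ is bounded and $\mathbf E[|p-p^*|W_n]\to0$. Moreover $\ell_j\mathbf EK^j[\phi^j]$ tends to the sum of $K^j_{ii}/a_i$ over block $j$. By (5) and (7),
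$$2L_n\ge\sum_{j=1}^r(\ell_j-\ell_{j+1})\kappa_{j-1}^*-\sum_{j=1}^r\ \sum_{i\text{ in block }j}\big(M^j_{ii}\ln a_i+K^j_{ii}/a_i\big)-o(1).$$
The first sum is $\kappa^*\ell_1-\sum_j\ell_{j+1}\operatorname{tr}M^j$. The bases and the $a_i$ are arbitrary, so Lemma 4(1) gives $\liminf(2L_n-\Lambda_n)\ge0$.

*Upper bound.* Fix $\varepsilon>0$.

**Claim 11.** *For each $p_0\in\Delta$, one can choose an adapted chart, constants $a_i$, a neighborhood $U$ and $c_0>0$ such that, for large $n$,*
$$F_n(p)\le\Lambda_n+(r+1)\varepsilon-c_0W_n(p)\qquad\text{for all }p\in U.$$

**Proof of the claim.** First let $p_0=p^*$. In block $j$, choose the basis and the $a_i$ by Lemma 4(2), and let $D^j$ be the positive definite matrix it provides. Within block $j$ we have $J(\lambda_i,\lambda_h)=\ell_jJ(a_i,a_h)$. Across blocks, $J(\lambda_i,\lambda_h)=o(\sqrt{\lambda_i\lambda_h})$, and the corresponding terms of $F_n$ are negligible.

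Since $\tau_r=O(\theta)$, the term in $\tau_r$ in (4) is negligible. So is $M_{ii}(p)-M_{ii}(p^*)$, because $|p-p^*|\le\ell_r^{-1/2}(1+W_n)$. By (4), (5) and (7), up to a negligible term,
$$F_n\le\Lambda_n+r\varepsilon-\Big(c_1\ell_1\theta+\sum_{j=1}^r\ell_jD^j[\phi^j]\Big)+O(|p-p^*|W_n).$$
The expression in parentheses is at least a positive multiple of $W_n$. It suffices to take $U$ small.

Now let $s<r$. Since $p_0\in Z_s\setminus Z_{s+1}$, the function $\tau_s$ stays below $\kappa_s^*$ by a positive constant near $p_0$. Also $\ln T=o(\ell_{s+1})$ and
$$\sum_{j=1}^s(\ell_j-\ell_{j+1})\kappa_{j-1}^*+\ell_{s+1}\kappa_s^*=\Lambda_n+o(\ell_{s+1}).$$
Take all the $a_i$ equal to $a$. By (4), (5) and (6), for large $n$ and up to a negligible term,
$$F_n\le\Lambda_n-c_2\Big(\ell_1\theta+\sum_{j=1}^s\ell_j|\phi^j|^2+\ell_{s+1}\Big)+C_3\,a\sum_{j=1}^s\ell_j|\phi^j|^2,$$
where $c_2>0$ and $C_3$ do not depend on $a$. (For $s=0$, use $\theta\le1$.) The expression in parentheses is again at least a positive multiple of $W_n$. Choose $a$ with $C_3a\le c_2/2$. □

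Cover $\Delta$ by finitely many neighborhoods from the claim, with maps $R_t^\alpha$, and let $c_0$ be the least of their constants. Let $(\chi_\alpha)$ be a subordinate Lipschitz partition of unity. Use the forecasts
$$q_t=p^*\quad(t<T),\qquad q_t=\sum_\alpha\chi_\alpha(\bar p_t)R_t^\alpha(\bar p_t)\quad(t\ge T).$$
The first $T$ stages cost $O(T|p-p^*|^2)$, which is negligible. For the other stages, use the convexity of $\bar B_p$, then Proposition 7, then the claim. This gives, uniformly in $p\in\Delta$,
$$2\sum_{t<n}\mathbf E_pB(p,q_t)\le\Lambda_n+(r+1)\varepsilon-c_0W_n(p)+o(1)(1+W_n(p)).$$
By Lemma 2, $\limsup(2L_n-\Lambda_n)\le(r+1)\varepsilon$. Let $\varepsilon\to0$. □

**Remark 12.** Theorem 20 of Gossner and Tomala (2008) has the form $nC_n(P,Q)\le b\,d(P_n\|Q_n)$, where $d(P_n\|Q_n)$ is the relative entropy over $n$ stages. Any constant $b$ valid in such a bound satisfies $kb\ge\kappa^*$, as is seen by taking $n=1$ and letting the forecast tend to an interior truth. The minimax relative entropy is $\frac k2\ln n+O(1)$ (Xie and Barron, 1997). So such a bound cannot certify a worst-case cost below $\frac{\kappa^*}2\ln n-O(1)$. At depth one, this exceeds $L_n$ by $\frac{\kappa^*}2\ln\ln n-O(1)$.

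**Remark 13.** A standard minimax argument shows that exchangeable beliefs suffice in Definition 1. Among priors with mass at least $\varepsilon$ at the uniform law, let $\mu$ maximize the optimal expected total loss, and call this maximum $L\le L_n$. Let $\mu'$ put mass $\varepsilon$ on the uniform law and $1-\varepsilon$ on $p$. An optimal strategy for $(1-h)\mu+h\mu'$ loses at most $L$ under this prior and at least $L$ under $\mu$. So it loses at most $L/(1-\varepsilon)$ at $p$. Its forecasts are interior and continuous in $h$. Letting $h\to0$, the belief generated by $\mu$ has total cost at most $L_n/(1-\varepsilon)$ at every $p$.

**Example 14** *(Quadratic payoffs).* Let $X=\{0,1\}$, $A=[0,1]$ and $\pi(a,x)=-(x-a)^2$. Then $\kappa(p)=2p(1-p)$ and $M^1=K^1=1/2$, so
$$L_n=\tfrac14(\ln n-\ln\ln n-1)+o(1).$$
This case can be checked directly. Under the Beta$(\lambda/2,\lambda/2)$ prior, the expected loss after $t$ outcomes is
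$$\frac{t/4+(\lambda^2-t)(p-1/2)^2}{(t+\lambda)^2}.$$
For a value $\lambda\sim\ln n$, the sum over $t<n$ does not depend on $p$. That prior is then minimax, and its cost has the stated expansion.

**Example 15** *(Spherical score).* Let $X=\{0,1\}$, let $A$ be the unit circle of $\mathbb R^X$, and let $\pi(a,x)=a(x)$. With $y=2p-1$, we have $\kappa=2^{-1/2}(1-y^2)(1+y^2)^{-3/2}$. Hence $M^1=2^{-1/2}$, $K^1=\frac52M^1$, and
$$L_n=\frac1{2\sqrt2}\Big(\ln n-\ln\ln n-1-\ln\frac52\Big)+o(1).$$

## 5. Depth and horizon

### 5.1. Generic decision problems

Call $v$ *strongly convex* if $v''(p)$ is positive definite on $\{z:\sum_xz(x)=0\}$ for every $p\in\Delta$.

**Proposition 16.** *Among smooth strongly convex value functions, those that are nondegenerate of depth one form an open dense set for the $C^4$ topology.*

**Proof.** A unique maximum with negative definite Hessian along its face and with property (c) persists under $C^2$-small changes of $\kappa$. This gives openness.

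For density, write $\kappa=\mathcal Lv$. In the coordinates $p_1,\dots,p_k$,
$$\mathcal L=\sum_ip_i\frac{\partial^2}{\partial p_i^2}-\sum_{i,h}p_ip_h\frac{\partial^2}{\partial p_i\partial p_h}.$$
This operator multiplies a homogeneous polynomial of degree $e$ by $-e(e-1)$, up to terms of lower degree. Its kernel on polynomials of degree at most four therefore consists of the affine functions, and has dimension $k+1$. Its image consists of polynomials vanishing at the $k+1$ vertices. By a dimension count, it contains all such polynomials of degree at most four.

Let $p^*$ maximize $\kappa$. It is not a vertex. With $\theta$ as above, choose a polynomial $w$ such that
$$\mathcal Lw=-\big(|p-p^*|^2+\theta(p)\big)\big(1-|p|^2\big).$$
For small $\varepsilon>0$, $v+\varepsilon w$ is strongly convex. The function $\kappa+\varepsilon\mathcal Lw$ has its unique maximum at $p^*$, has negative definite Hessian along the face there, and satisfies (c). □

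### 5.2. A decision problem of maximal depth

The depth cannot exceed $k$, since the dimensions of the $S_j$ decrease. This value is attained.

**Theorem 17.** *For every $k\ge1$, there is a decision problem with $k+1$ outcomes and a smooth strongly convex value function such that, for some constant $c$,*
$$L_n=\tfrac12\big(k\ln n-\ell_2-\ell_3-\dots-\ell_{k+1}\big)+c+o(1).$$

**Proof.** Let $p^*$ be the uniform law. Take affine coordinates $y_1,\dots,y_k$ centered and orthonormal at $p^*$. Let $S_0$ be the interior of $\Delta$, and $S_j=\{p\in S_0:y_1=\dots=y_j=0\}$. For a function $w$ on $S_j$, let $\mathcal L_jw$ be the trace of its Hessian on $S_j$. Thus
$$\mathcal L_{j-1}=\sum_{i,h\ge j}G_{ih}(y)\frac{\partial^2}{\partial y_i\partial y_h},$$
where $G$ is the inverse of the Fisher matrix of $S_{j-1}$.

We first construct a smooth $w$ near $p^*$ such that, for each $j$,
$$\mathcal L_{j-1}w=-y_j^2+O(|y_j|^3)\qquad\text{on }S_{j-1}.$$
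Start from $w=0$ on $S_k$. Given $w$ on $S_j$, extend it to $S_{j-1}$ as $w+\alpha_2y_j^2+\alpha_3y_j^3+\alpha_4y_j^4$, where $w$ and the $\alpha_e$ are functions of $y_{j+1},\dots,y_k$. We have
$$\mathcal L_{j-1}(\alpha_ey_j^e)=e(e-1)G_{jj}\,\alpha_e\,y_j^{e-2}+O(|y_j|^{e-1}),$$
and $G_{jj}>0$. So $\alpha_2,\alpha_3,\alpha_4$ can be chosen in turn to prescribe the Taylor coefficients of orders $0,1,2$ in $y_j$. This completes the induction.

On a small open ball $\mathcal O$ around $p^*$, we now have $\mathcal L_{j-1}w\le-y_j^2/2$ on $S_{j-1}$, with equality on $S_j$. Using a cutoff equal to one on $\mathcal O$, extend $w$ smoothly to $\Delta$.

Choose $\eta<1/(k+1)$ so close to $1/(k+1)$ that $\Gamma=\{p:\min_xp(x)\ge\eta\}$ lies in $\mathcal O$. Let $h\ge0$ be a smooth function on $\mathbb R$ that is positive exactly on $(-\infty,\eta)$. Define
$$v_0(p)=\sum_xf(p(x)),\qquad f''(s)=\frac1{s+h(s)}\quad\text{on }[0,1].$$
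Then $v_0$ is smooth and strongly convex. On $S_0$ its Hessian is at most the Fisher metric, with equality on $\Gamma$. Outside $\Gamma$,
$$\mathcal Lv_0=\sum_xf''(p(x))\,p(x)(1-p(x))<k.$$

Let $v=v_0+\varepsilon w$. For small $\varepsilon>0$, $v$ is strongly convex and $\kappa<k$ on the compact set $\Delta\setminus\mathcal O$. Also $\kappa<k$ on $\mathcal O\setminus\Gamma$. On $S_{j-1}\cap\mathcal O$,
$$\kappa_{j-1}\le k-j+1-\varepsilon y_j^2/2,$$
with equality on $\Gamma\cap S_j$. By induction, $Z_j=\Gamma\cap S_j$. The problem is therefore nondegenerate of depth $k$, with $M^j=1$ and $K^j=\varepsilon$. Theorem 10 gives the result, with $c=-\frac k2(1+\ln\varepsilon)$. □

**Remark 18.** The forms in Theorem 10 need not commute, so $d^*$ cannot in general be computed in a common eigenbasis. Let $Y$ be symmetric and $K$ positive definite. The Laplacian maps homogeneous polynomials of degree $e$ onto those of degree $e-2$. Hence there is a quartic $w$ with $w''(p^*)=Y$ and $\mathcal Lw=\operatorname{tr}Y-K[y]+O(|y|^3)$. With this $w$, the construction above gives a problem of depth one with $M^1=I+\varepsilon Y$ and $K^1=\varepsilon K$.

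### 5.3. Beliefs that do not depend on the horizon

For relative entropy, Jeffreys' prior is within a constant of the minimax value at all horizons (Xie and Barron, 1997). For generic strongly convex problems, no belief has this property.

**Proposition 19.** *If $v$ is smooth, strongly convex and nondegenerate of depth one, then for every belief $Q$,*
$$\limsup_n\Big(\sup_pnC_n(P_p,Q)-L_n\Big)=+\infty.$$

**Proof.** Let $q_t$ be the forecasts of $Q$, and fix a $Q$-optimal strategy. Its loss at stage $t+1$ is at least $B(p,q_t)\ge c|p-q_t|^2$, for some $c>0$. Write $\ell=\ln n$, and take the prior $\mu_n$ at $p^*$ with $\lambda_i=\ell$ and $T=\lceil\sqrt\ell\,\rceil$. Let $\xi_t$ be the expected loss at stage $t+1$ under $\mu_n$.

Suppose the difference in the statement is bounded. By Theorem 10, the lower bounds on $\xi_t$ given by (3) for $T\le t<n$ already add up to $L_n-O(1)$. So there is a constant $C$ such that, for each $b>1$ and all large $n$,
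$$\sum_{t<T}\xi_t\le C,\qquad\sum_{\ell\le t<b\ell}\xi_t\le C+\kappa^*\ln b.\tag{8}$$
Letting $n\to\infty$ in the first inequality gives $\sum_t\mathbf E_{p^*}|q_t-p^*|^2<\infty$. Hence $Y_n=\sum_{\ell\le t<b\ell}|q_t-p^*|^2$ tends to zero in $P_{p^*}$-probability.

For $p\in S_0$, the likelihood ratio of $P_p$ to $P_{p^*}$ on the first $\lfloor b\ell\rfloor$ outcomes has second moment at most $\exp(C'b\ell|p-p^*|^2)$. Under $\mu_n$, the variable $\ell|p-p^*|^2$ converges in law to a nonzero variable. By the Cauchy–Schwarz inequality, $Y_n\to0$ in probability also when $p$ is drawn from $\mu_n$.

Since $|p-q_t|^2\ge\frac12|p-p^*|^2-|q_t-p^*|^2$, Fatou's lemma gives
$$\liminf_n\sum_{\ell\le t<b\ell}\xi_t\ge c'(b-1),$$
with $c'>0$ independent of $b$. For large $b$, this contradicts (8). □

### 5.4. The discounted case

Let $C_\delta(P_p,Q)$ be the cost of learning when stage $t+1$ has weight $(1-\delta)\delta^t$. Let $\gamma$ be Euler's constant, and let $\Lambda_n$ be the expansion in Theorem 10, read for real $n$.

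**Proposition 20.** *Under the assumptions of Theorem 10, as $\delta\to1$,*
$$\inf_Q\sup_pC_\delta(P_p,Q)=\frac{1-\delta}2\big(\Lambda_n+o(1)\big),\qquad\text{where }n=\frac{e^{-\gamma}}{1-\delta}.$$

**Proof.** Lemma 2 extends to any summable nonnegative weights. The remaining arguments use the weights $\mathbf 1_{t<n}$ only through (2) and the fact that they lie in $[0,1]$. It is therefore enough to check (2) for sums over $t\ge T$ with weights $\delta^t$. First,
$$\sum_{t\ge T}\frac{\delta^t}t=-\ln(1-\delta)-\ln T-\gamma+o(1)=\ln\frac nT+o(1).$$
The other two estimates reduce to sums of the terms $1/t-1/(t+\lambda_i)$ and $\beta_i\beta_h$, which are $O((\ln n)^2/t^2)$. Both systems of weights equal $1-O(n^{-1/2})$ for $t\le\sqrt n$, and the terms with $t>\sqrt n$ contribute $o(1)$. So changing the weights changes these sums by $o(1)$. □
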